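\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{problem}[thm]{Problem}
\newtheorem{Def}[thm]{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\intercal}
\newcommand{\hR}{\hat{\mathbf R}}
\newcommand{\bm}{\mathbf m}
\newcommand{\bt}{\mathbf t}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}
\newcommand{\leqt}[1]{\overset{\text{#1}}{\le}}
\newcommand{\eqt}[1]{\overset{\text{#1}}{=}}
\newcommand{\head}[1]{\medskip\noindent\textbf{\emph{#1.}}---}

\title{Optimal estimates of trace distance between linear combinations
of bosonic Gaussian states}
\author{Claude}
\date{Autonomous unpublished manuscript}

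\begin{document}
\maketitle

\begin{abstract}
Bittel, Mele, Mele, Tirone, and Lami proved that an error $\varepsilon$ on the first two moments of a bosonic Gaussian state causes an error of order $\varepsilon$ in trace distance. Mixing, or conditioning on a detector click, produces instead a linear combination of Gaussian states, whose coefficients may be large and of both signs. Do finitely many moments still control the trace distance, and is the control still linear? We show that both answers are positive. We determine the trace norm of every real linear combination of $K$ Gaussian states, up to a factor that depends on $K$ alone, through an explicit norm of moments of order at most $2K-2$. This order is optimal. The factor does not depend on the number of modes, the energy, the purity, the coefficients, or the separation between the components. As an application, heterodyne detection learns any state with a fixed number of components of energy at most $E$ from $\mathrm{poly}(E)/\varepsilon^2$ copies. The proof rests on a two-sided estimate for the trace norm of derivatives of any order of a Gaussian state.
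\end{abstract}

\head{Introduction}
Experiments on continuous variable (CV) systems give direct access to moments of the quadratures~\cite{Serafini}. The quality of a reconstructed state, on the other hand, is measured by the trace distance. For Gaussian states the two are linked by the main theorem of Bittel, Mele, Mele, Tirone, and Lami~\cite{BMMTL}. If $\rho(V,\bm)$ denotes the Gaussian state with covariance matrix $V$ and first moment $\bm$, it states that
\begin{equation}\label{eq:source}
\tfrac12\|\rho(V,\bm)-\rho(W,\bt)\|_1\le
\tfrac{1+\sqrt3}{8}\Tr\!\big[|V-W|\,\Omega^\T\tfrac{V+W}{2}\Omega\big]
+\sqrt{\tfrac{\min(\|V\|_\infty,\|W\|_\infty)}{2}}\,\|\bm-\bt\|_2 .
\end{equation}

Very simple operations lead out of the scope of~\eqref{eq:source}. A source that switches at random between several settings emits a mixture of Gaussian states. If some modes of a Gaussian state are measured with threshold detectors and $s$ of these click, the other modes are left in a combination of at most $2^s$ Gaussian states with coefficients of both signs. (Expand each click operator $1-\kb00$.) Gaussian noise preserves this form. The coefficients cannot be assumed bounded: a single photon is the limit as $\nu\to0$ of $\frac{1+\nu}{\nu}\tau_\nu-\frac1\nu\kb00$, where $\tau_\nu$ is the thermal state with mean photon number $\nu$.

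\begin{problem}[Informal version]\label{prob1}
Two states are real linear combinations of a few Gaussian states, and their low-order moments agree up to $\varepsilon$. How far apart can they be?
\end{problem}

The difference of two such states is again a linear combination of Gaussian states, so the question concerns a single operator.

\begin{problem}[Formal version of Problem~\ref{prob1}]\label{prob2}
Let $T=\sum_{i=1}^Kc_i\rho_i$, where the $\rho_i$ are $n$-mode Gaussian states and $c_i\in\R$. Find matching upper and lower bounds on $\|T\|_1$ in terms of moments of the lowest possible order.
\end{problem}

Eq.~\eqref{eq:source} is an upper bound for $K=2$ and $c=(1,-1)$. A new difficulty appears for $K\ge3$: the components can cancel to high order, so that $\|T\|_1$ is far smaller than the distance between any two of them. Comparing the components in pairs then gives the wrong power of $\varepsilon$, even if all pairwise distances are known exactly.

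In this work we solve Problem~\ref{prob2} for every $K$, with upper and lower bounds whose ratio depends only on $K$.

\head{Prior work}
For two Gaussian states, bounds of order $\sqrt\varepsilon$ were found in~\cite{Mele,Holevo}, and the linear bound in~\cite{BMMTL}. Ref.~\cite{BMEM} replaced the covariance term of~\eqref{eq:source} by $\frac{1+\sqrt3}{8}\Tr[(V^{-1}+W^{-1})|V-W|]$. Ref.~\cite{Chen} compared the trace distance with the total variation distance between Wigner functions, with an unavoidable gap of $\sqrt n$, and Ref.~\cite{Classical} gave a relative bound for states away from purity. For non-Gaussian states, lower bounds in terms of the first two moments appear in~\cite{Rank}; they are quadratic in the covariance difference. See~\cite{Review} for a review.

The closest results for several components are classical. Kalai, Moitra, and Valiant~\cite{KMV} bounded the number of zeros of a combination of $K$ normal densities on the line by $2K-2$, so that moments up to this order decide whether it vanishes. Doss, Wu, Yang, and Zhou~\cite{DWYZ} showed that the Hellinger distance is equivalent to a moment distance, with dimension-free constants, for mixtures with identity covariances and bounded means. Liu and Moitra~\cite{LM} allowed different covariances. For well-conditioned components that are not far apart, they proved that the total variation distance is equivalent, up to logarithmic factors, to a Euclidean distance between boundedly many Hermite moments. We use their generating function and their annihilating differential operator, as well as the zero count of~\cite{KMV}.

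The quantum problem has a different answer. There is no likelihood ratio, the components may have different supports, and no Euclidean norm of the moments can give dimension-free bounds, as we explain after~\eqref{eq:norm}.

\head{Notation}
We use the conventions of~\cite{BMMTL}. The quadratures satisfy $[\hR,\hR^\T]=i\Omega$, covariance matrices satisfy $V+i\Omega\ge0$, and the energy operator is $\frac12\hR^\T\hR$. The moments of an operator $T$ are collected in the formal power series
\begin{equation}
g_T(u)\coloneqq\sum_{d\ge0}\frac{\Tr[T(u^\T\hR)^d]}{d!},\qquad\text{so that}\qquad
g_{\rho(V,\bm)}(u)=e^{u^\T\bm+\frac14u^\T Vu}.
\end{equation}
The \emph{Hermite moment} $M_d(T|\rho)$ relative to a Gaussian state $\rho$ is the homogeneous part of degree $d$ of $g_T/g_\rho$. It is a polynomial in $u\in\R^{2n}$ that depends linearly on the moments of $T$ of order at most $d$.

Given $V$, set $\Gamma\coloneqq\frac12(V+i\Omega)$ and $\alpha_u\coloneqq\Gamma^{1/2}u$. For a homogeneous polynomial $P$ of degree $d$ with complex coefficients, define
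\begin{equation}\label{eq:norm}
\|P\|_V\coloneqq\min\Big\{\sum_{p=0}^d\|Z_p\|_1:\
P(u)=\sum_{p=0}^d\langle\alpha_u^{\otimes p}|Z_p|\alpha_u^{\otimes(d-p)}\rangle\quad\forall u\in\R^{2n}\Big\},
\end{equation}
where $Z_p$ is a $(2n)^p\times(2n)^{d-p}$ matrix. For a general polynomial we add the norms of its homogeneous parts. Eq.~\eqref{eq:norm} is a semidefinite programme of size $(2n)^{O(d)}$. At the vacuum, $\alpha_u$ ranges over a copy of $\C^n$, and the norm of $\langle\alpha|Z|\alpha\rangle$ is the trace norm of the $n\times n$ matrix $Z$. This is not within a factor smaller than $\sqrt n$ of any Euclidean norm.

Finally, for $\rho=\rho(V,\bm)$ and $\sigma=\rho(W,\bt)$, let
\begin{equation}
\Delta_r(T|\rho)\coloneqq\sum_{d=0}^r\|M_d(T|\rho)\|_V,\qquad
\beta(\rho,\sigma)\coloneqq\max\{\|L\|_V,\|L\|_W\},
\end{equation}
where $L(u)\coloneqq\log(g_\sigma/g_\rho)=u^\T(\bt-\bm)+\frac14u^\T(W-V)u$.

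\head{Tight two-sided bounds}
Our main result groups the components into clusters and measures the moments of each cluster.

\begin{thm}[Trace norm of a linear combination of Gaussian states]\label{thm:main}
For every $K$ there are constants $B_K,C_K\ge2$ with the following property. Let $\rho_1,\dots,\rho_K$ be arbitrary Gaussian states on any number of modes, and let $T=\sum_ic_i\rho_i$ with $c_i\in\R$. Join $i$ and $j$ whenever $\beta(\rho_i,\rho_j)\le B_K$, and call the connected components of this graph \emph{clusters}. For each cluster $I$, set $T_I\coloneqq\sum_{i\in I}c_i\rho_i$ and let $\rho_I$ be any of its members. Then
\begin{equation}\label{eq:main}
\frac1{C_K}\sum_I\Delta_{2|I|-2}(T_I|\rho_I)\ \le\ \|T\|_1\ \le\ C_K\sum_I\Delta_{2|I|-2}(T_I|\rho_I).
\end{equation}
\end{thm}

The proof is in Section~\ref{sec:proofs} of the Supplemental Material (SM). For a difference of two Gaussian states, \eqref{eq:main} says that $\|\rho-\sigma\|_1$ equals $\min\{1,\beta(\rho,\sigma)\}$ up to universal constants. If one allows prefactors polynomial in the energy, as in~\eqref{eq:source}, then for every $K$ the clusters and the norm~\eqref{eq:norm} can be removed from the statement.

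\begin{thm}[Linear propagation of moment errors]\label{thm:energy}
For every $K$ there is a constant $C'_K$ with the following property. Let $T$ be a real linear combination of $K$ Gaussian states, each of mean energy at most $E$, where $E\ge2$. Then
\begin{equation}
E^{-C_K'}\,\varepsilon\le\|T\|_1\le E^{C_K'}\,\varepsilon,\qquad
\varepsilon\coloneqq\max_{0\le d\le2K-2}\ \max_{\|u\|_2=1}\big|\Tr[T(u^\T\hR)^d]\big| .
\end{equation}
\end{thm}

Thus two states with $k$ components each, whose moments up to order $4k-2$ agree within $\varepsilon$, are $O(\varepsilon)$-close in trace distance. The linear law of~\cite{BMMTL} is the case $k=1$.

The order $2K-2$ is optimal in both theorems. For $K\ge2$, let $s_j,w_j$ be the nodes and weights of the $(K-1)$-point Gauss quadrature of the standard normal law. It reproduces the moments up to order $2K-3$, but not the next one. On one mode, let
\begin{equation}
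T=\rho\big(\diag(1+2\lambda^2,1),0\big)-\sum_{j=1}^{K-1}w_j\,\rho\big(\diag(1,1),(\lambda s_j,0)\big).
\end{equation}
Then $g_T=e^{\|u\|_2^2/4}\big(e^{\lambda^2u_1^2/2}-\sum_jw_je^{\lambda s_ju_1}\big)$. Hence $T\neq0$, although all its moments of order below $2K-2$ vanish. For small $\lambda$ there is a single cluster, and $\|T\|_1=\Theta(\lambda^{2K-2})$. For $K\ge3$, comparing the first state with each of the others gives only $O(\lambda)$, that is, $O(\varepsilon^{1/(2K-2)})$.

\head{Application to quantum state tomography}
Let $\mathcal G_{k,E}$ be the set of $n$-mode states that are real linear combinations of $k$ Gaussian states, each of mean energy at most $E$.

\begin{thm}[Heterodyne tomography]\label{thm:tomo}
For every $k$ there is a constant $C''_k$ such that, for $E\ge2$ and $\varepsilon,\delta\in(0,1)$, heterodyne detection on
\begin{equation}
N=\big\lceil E^{C''_k}\,\varepsilon^{-2}\log(2/\delta)\big\rceil
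\end{equation}
copies of an unknown $\rho\in\mathcal G_{k,E}$ yields a state $\tilde\rho\in\mathcal G_{k,E}$ with $\frac12\|\tilde\rho-\rho\|_1\le\varepsilon$, with probability at least $1-\delta$.
\end{thm}

The proof is in Section~\ref{sec:sample} of the SM. The $\varepsilon^{-2}$ rate of~\cite{BMMTL} therefore holds also for mixtures and for noisy heralded states, with no assumption on their coefficients or on the separation of their components. The theorem bounds the number of copies and makes no claim on running time.

\head{Discussion and conclusions}
We have shown that the linear relation between moments and trace distance holds for all real linear combinations of boundedly many Gaussian states. We have also identified the order of the moments that is needed, and a norm that makes the relation dimension-free in both directions. Our constants grow rapidly with $K$, and we have not tried to optimise them. It would be interesting to find their true growth, and to treat coherent superpositions of Gaussian states, whose cross terms are not covered here.

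\head{Technical tools}
The proof of~\eqref{eq:source} in~\cite{BMMTL} writes a difference of two Gaussian states as the integral of a derivative, and bounds the trace norm of that derivative. We follow this plan, and need four further tools.

The first concerns the derivatives $\partial_P\rho\coloneqq P(\nabla_{\bm})\rho(V,\bm)$, where $P$ is a real polynomial. Theorem~\ref{thm:der} shows that $\|\partial_P\rho\|_1$ equals $\|P\|_V$ up to a factor depending only on the degree. This is a noncommutative Khintchine-type inequality. For related inequalities see~\cite{Junge,HM} in degree one, and~\cite{Nou} for operator norms of Wick polynomials.

The second is an exact formula for $T$ as an integral of such derivatives, taken at genuine Gaussian states, whose polynomials $P$ are controlled by the Hermite moments of order at most $2^K-2$ (Lemma~\ref{lem:newton}). We obtain it by integrating the differential equation of~\cite{LM}.

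The third lowers the order from $2^K-2$ to $2K-2$ with no loss in the dimension. Theorem~\ref{thm:eval} shows that, on polynomials in boundedly many linear and quadratic forms, the norm~\eqref{eq:norm} is equivalent to a supremum over real values of these forms. Scalar inequalities can therefore be transferred to trace norms. Its first step, splitting off a low-rank part of each form, is familiar from regularity lemmas for Gaussian polynomials~\cite{Kane}.

The fourth shows that distant clusters are almost orthogonal relative to their own trace norms, however small cancellations have made them (Lemma~\ref{lem:far}).

\subsection*{An explicit bound for two states}
For two states, the same tools give a bound that keeps the optimal constants of~\eqref{eq:source}.

\begin{thm}[Symplectically invariant upper bound]\label{thm:two}
For all Gaussian states,
\begin{equation}\label{eq:two}
\tfrac12\|\rho(V,\bm)-\rho(W,\bt)\|_1\le\tfrac{1+\sqrt3}8\big\|\log(V^{-1/2}WV^{-1/2})\big\|_1
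+\tfrac1{\sqrt2}\min_{U\in\{V,W\}}\|U^{-1/2}(\bm-\bt)\|_2 .
\end{equation}
The right-hand side never exceeds that of~\eqref{eq:source}, and its first term is at most half of the covariance term of~\cite{BMEM}.
\end{thm}

\clearpage
\begin{center}\textbf{\large Supplemental Material}\end{center}
\setcounter{equation}{0}\setcounter{thm}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thethm}{S\arabic{thm}}

Section~\ref{sec:prel} lists the known results that we use and the elementary properties of $\|\cdot\|_V$. Section~\ref{sec:der} studies higher derivatives of a Gaussian state. Section~\ref{sec:red} proves the integral formula and the reduction to moments of order $2K-2$. Section~\ref{sec:proofs} proves the trace distance bounds, and Section~\ref{sec:sample} treats tomography.

\section{Preliminaries}\label{sec:prel}

The letter $C$ denotes constants that depend only on $K$ and on the degree bound $d$ in the statement at hand, and that may change from line to line. We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ for $x\lesssim y\lesssim x$. The parameter $B$ is always at least $2$, so constant factors can be absorbed into $B^C$. We set $D\coloneqq2^K-2$.

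\subsection{Known results}
Besides textbook facts, we use the following.
\begin{enumerate}
\item[(F1)] The map $T\mapsto\Tr[Te^{iu^\T\hR}]$ is a homeomorphism from Schwartz operators onto Schwartz functions. Schwartz operators have range in the Schwartz functions, and $T\mapsto\|AT\|_1$ is a continuous seminorm on them for every polynomial $A$ in $\hR$~\cite{KKW}.
\item[(F2)] A non-trivial real linear combination of $K$ normal densities on $\R$ with distinct variances has at most $2K-2$ zeros~\cite{KMV}.
\item[(F3)] (Remez) If $\pi$ is a real polynomial of degree at most $r$, and $F$ is a subset of positive measure of an interval $J$, then $\max_J|\pi|\le(4|J|/|F|)^r\sup_F|\pi|$.
\item[(F4)] Positive trace-class operators satisfy $\|G^{1/2}-G_0^{1/2}\|_2^2\le\|G-G_0\|_1$~\cite{PS}.
\end{enumerate}
The derivative $\partial_P\rho$ is the Schwartz operator determined by
\begin{equation}\label{eq:char}
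\Tr\big[\partial_P\rho\;e^{iu^\T\hR}\big]=P(iu)\,g_\rho(iu).
\end{equation}
Hence $g_{\partial_P\rho}=Pg_\rho$. This operator is Hermitian if $P$ is real, and its trace norm does not depend on $\bm$. It depends continuously on $(V,\bm)$ in the Schwartz topology~\cite{BMMTL}. All operator integrals below converge in this topology, so identities between them can be checked on characteristic functions.

\subsection{The polynomial norm and its dual}
A bar denotes complex conjugation of entries or coefficients. Note that $\Gamma+\bar\Gamma=V$ and that $\|\alpha_u\|_2^2=\frac12u^\T Vu$ for real $u$. For real $x$ we have
\begin{equation}\label{eq:lin}
x^\T u=\langle z|\alpha_u\rangle+\langle\alpha_u|z\rangle,\qquad
z\coloneqq\Gamma^{1/2}V^{-1}x,\qquad\|z\|_2^2=\tfrac12x^\T V^{-1}x .
\end{equation}
Taking products shows that the minimisation in~\eqref{eq:norm} is always feasible.

\begin{lemma}[Elementary properties]\label{lem:basic}\leavevmode
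\begin{enumerate}
\item[(a)] $\|PQ\|_V\le\|P\|_V\|Q\|_V$ and $\|\bar P\|_V=\|P\|_V$.
\item[(b)] If $u$ is real and $u^\T Vu\le2$, then $|P(u)|\le\|P\|_V$ and $\|P(u+\cdot)\|_V\le2^{\deg P}\|P\|_V$.
\item[(c)] The real linear form $x^\T u$ has norm $\sqrt{2x^\T V^{-1}x}$, which is its maximum on $\{u^\T Vu\le2\}$.
\item[(d)] For real symmetric $H$, the functional $u^\T Xu\mapsto\Tr[HX]$ on quadratic forms has norm
\[
\|H\|_V^*=\max\big\{\|\Gamma^{1/2}H\Gamma^{1/2}\|_\infty,\ \|\Gamma^{1/2}H\bar\Gamma^{1/2}\|_2\big\}.
\]
Moreover, with $\tilde H\coloneqq V^{1/2}HV^{1/2}$,
\begin{gather}
\|\Gamma^{1/2}H\Gamma^{1/2}\|_\infty\le\|\tilde H\|_\infty\le2\|H\|^*_V\le2\|\tilde H\|_2,
\qquad\|HVH\|_V^*\le2(\|H\|_V^*)^2,\label{eq:dual}\\
4\|\Gamma^{1/2}H\bar\Gamma^{1/2}\|_2^2=\Tr[VHVH]+\Tr[\Omega H\Omega H].\label{eq:var}
\end{gather}
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take tensor products and adjoints of the matrices $Z_p$. For (b), expand the tensor powers, and note that contracting an index with a vector of norm at most one does not increase the trace norm. Part (c) follows from~\eqref{eq:lin} and (b).

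The functional in (d) replaces $uu^\T$ by $H$. It therefore replaces $\alpha_u\alpha_u^\dagger$ by $\Gamma^{1/2}H\Gamma^{1/2}$ and $\alpha_u\alpha_u^\T$ by $\Gamma^{1/2}H\bar\Gamma^{1/2}$. As $Z_0$ and $Z_2$ are a row and a column, their trace norms are Euclidean norms, and the formula follows. The first and third inequalities in~\eqref{eq:dual} hold because $\Gamma,\bar\Gamma\le V$. For the second, the block row $S=(\Gamma^{1/2}\ \ \bar\Gamma^{1/2})$ satisfies $SS^\dagger=V$, so $\|\tilde H\|_\infty=\|S^\dagger HS\|_\infty$, and each of the four blocks of $S^\dagger HS$ has operator norm at most $\|H\|^*_V$. For the last inequality, write $HVH=H\Gamma H+H\bar\Gamma H$ and use H\"older's inequality. Eq.~\eqref{eq:var} is the expansion of $4\Tr[\Gamma H\bar\Gamma H]$.
\end{proof}

By the Hahn--Banach theorem, every real polynomial has a norming functional. By (a), we may average it with its conjugate and so take it to be real on real polynomials.

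An \emph{observable of degree at most $d$} is a real linear combination $A$ of operators $(u^\T\hR)^j$ with $j\le d$. Given $\rho=\rho(V,\bm)$, define
\[
h_A(P)\coloneqq\Tr[A\,\partial_P\rho],\qquad\|A\|_\rho^*\coloneqq\sup_{\|P\|_V\le1}|h_A(P)| .
\]
The number $\Tr[AT]$ depends only on the terms of $g_T$ of degree at most $d$. Therefore $h_A$ vanishes on homogeneous polynomials of degree above $d$, and
\begin{equation}\label{eq:pair}
\Tr[AT]=h_A\Big(\sum_{j\le d}M_j(T|\rho)\Big).
\end{equation}
Multiplication by $g_\rho$ is invertible on power series truncated at degree $d$, so every real functional on polynomials of degree at most $d$ is of the form $h_A$. Consequently, for every Hermitian Schwartz operator $T$,
\begin{equation}\label{eq:norming}
\Delta_d(T|\rho)=\max\{\Tr[AT]:\ \deg A\le d,\ \|A\|^*_\rho\le1\}.
\end{equation}
For $A=v^\T(\hR-\bm)+\frac12(\hR-\bm)^\T H(\hR-\bm)$, differentiating with respect to the first moment gives $h_A(x^\T u)=v^\T x$ and $h_A(u^\T Xu)=\Tr[HX]$. Hence
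\begin{equation}\label{eq:quadobs}
\big\|A-\Tr[A\rho]\big\|_\rho^*=\max\Big\{\sqrt{v^\T Vv/2},\ \|H\|_V^*\Big\}.
\end{equation}

\section{Higher derivatives of a Gaussian state}\label{sec:der}

\subsection{Trace norm of a derivative}
We write $1_J(A)$ for the spectral projection of $A$ onto $J$.

\begin{thm}[Trace norm and tails of a derivative]\label{thm:der}
Let $\rho=\rho(V,\bm)$ and let $P$ be a real polynomial of degree at most $d$. Then
\begin{equation}\label{eq:khin}
\|\partial_P\rho\|_1\asymp\|P\|_V .
\end{equation}
Moreover, for every observable $A$ of degree at most $d$, every $u\ne0$, and every interval $J$,
\begin{equation}\label{eq:tails}
\|A^2\partial_P\rho\|_1\lesssim(\|A\|^*_\rho)^2\|P\|_V,\qquad
\|1_J(u^\T\hR)\,\partial_P\rho\|_1\lesssim\frac{|J|^{1/2}}{(u^\T Vu)^{1/4}}\|P\|_V .
\end{equation}
\end{thm}

The proof needs two lemmas. The first uses the standard Fock representation of a Gaussian state~\cite{AW}. Let $\mathcal F$ be the symmetric Fock space over $\C^{2n}$, and let $\mathcal F_d$ be its finite-dimensional subspace with at most $d$ particles. The fields
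\[
\Phi(u)\coloneqq\hat a(\alpha_u)+\hat a^\dagger(\alpha_u)+u^\T\bm
\]
satisfy $[\Phi(u),\Phi(v)]=iu^\T\Omega v$, and their exponentials obey the Weyl relations. By the Stone--von Neumann theorem, $\mathcal F\cong L^2(\R^n)\otimes\mathcal K$, with $\Phi(u)$ acting as $u^\T\hR\otimes1$. Let $\mathcal E$ be the partial trace over $\mathcal K$. For an operator $Y$ on $\mathcal F_d$, the normal ordering $e^{i\Phi(u)}=g_\rho(iu)e^{i\hat a^\dagger(\alpha_u)}e^{i\hat a(\alpha_u)}$ and~\eqref{eq:char} give
\begin{equation}\label{eq:symbol}
\mathcal E(Y)=\partial_{P_Y}\rho,\qquad P_Y(u)\coloneqq\Tr\big[e^{\hat a(\alpha_u)}\,Y\,e^{\hat a^\dagger(\alpha_u)}\big].
\end{equation}

\begin{lemma}[Few-particle extensions]\label{lem:fock}
Every operator $Y$ on $\mathcal F_d$ satisfies $\|P_Y\|_V\lesssim\|Y\|_1$. Conversely, every polynomial $P$ of degree at most $d$ equals $P_Y$ for some $Y$ on $\mathcal F_d$ with $\|Y\|_1\lesssim\|P\|_V$.
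\end{lemma}
\begin{proof}
Suppose that $Y$ maps the $q$-particle sector to the $p$-particle sector. On the latter, $\hat a(\alpha)^j$ acts as $\sqrt{p!/(p-j)!}\,\langle\alpha|^{\otimes j}\otimes1$. Hence
\begin{equation}\label{eq:tri}
P_Y(u)=\sum_{k=0}^{\min(p,q)}\frac{\sqrt{p!\,q!}}{k!\,(p-k)!\,(q-k)!}\,
\langle\alpha_u^{\otimes(p-k)}|\Tr_kY|\alpha_u^{\otimes(q-k)}\rangle ,
\end{equation}
where $\Tr_k$ is the partial trace over $k$ particles. Since $\|\Tr_kY\|_1\le\|Y\|_1$, summing over the $(d+1)^2$ blocks of a general $Y$ proves the first claim.

For the converse we use induction on $d$, the case $d=0$ being trivial. Take optimal matrices $Z_p$ in~\eqref{eq:norm} for the part of $P$ of degree $d$. Compressing them to the symmetric subspaces preserves the polynomial and does not increase their trace norms. Put $Y'=\sum_p\sqrt{p!(d-p)!}\,Z_p$. By~\eqref{eq:tri}, $P-P_{Y'}$ has degree less than $d$. By the first claim its norm is at most $C\|P\|_V$, so the induction hypothesis completes the proof.
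\end{proof}

\begin{lemma}\label{lem:cs}
For a Hermitian Schwartz operator $T$ and an observable $A$, we have $|\Tr[AT]|^2\le\|T\|_1\|A^2T\|_1$.
\end{lemma}
\begin{proof}
Write $T=\sum_j\lambda_j\kb{e_j}{e_j}$ with $\lambda_j\neq0$. By (F1), the $e_j$ are Schwartz functions. The Cauchy--Schwarz inequality gives
\[
\Big|\sum_j\lambda_j\langle e_j|A|e_j\rangle\Big|^2\le\|T\|_1\sum_j|\lambda_j|\langle e_j|A^2|e_j\rangle
=\|T\|_1\Tr[A^2T\sgn T]\le\|T\|_1\|A^2T\|_1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:der}]
By Lemma~\ref{lem:fock}, $\partial_P\rho=\mathcal E(Y)$ for some $Y$ on $\mathcal F_d$ with $\|Y\|_1\lesssim\|P\|_V$. This gives the upper bound in~\eqref{eq:khin}.

The operator $\tilde A=A\otimes1$ is a polynomial of degree at most $d$ in the fields, so it maps $\mathcal F_j$ into $\mathcal F_{j+d}$. For unit vectors $\psi\in\mathcal F_{2d}$ and $\phi\in\mathcal F_{3d}$, Eq.~\eqref{eq:symbol} and Lemma~\ref{lem:fock} yield
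\[
|\langle\phi|\tilde A|\psi\rangle|=|h_A(P_{\kb\psi\phi})|\lesssim\|A\|^*_\rho .
\]
So the restriction of $\tilde A$ to $\mathcal F_{2d}$ has norm at most $C\|A\|_\rho^*$. Therefore
\[
\|A^2\partial_P\rho\|_1=\|\mathcal E(\tilde A^2Y)\|_1\le\|\tilde A^2Y\|_1\lesssim(\|A\|^*_\rho)^2\|P\|_V .
\]

Next, $\Phi(u)=u^\T\bm+\sqrt{u^\T Vu}\,\hat x$, where $\hat x$ is the position operator of the mode $\alpha_u/\|\alpha_u\|_2$. For a unit vector $\psi\in\mathcal F_d$, the reduced state of this mode is supported on the first $d+1$ Hermite functions. These are bounded, so the probability density of $\hat x$ is at most $C$. Hence $\|1_J(\Phi(u))\psi\|^2\lesssim|J|/\sqrt{u^\T Vu}$. Since $1_J(u^\T\hR)\partial_P\rho=\mathcal E(1_J(\Phi(u))Y)$, the second bound in~\eqref{eq:tails} follows.

Finally, $\Delta_d(\partial_P\rho|\rho)=\|P\|_V$. Take an optimal $A$ in~\eqref{eq:norming}. Lemma~\ref{lem:cs} and~\eqref{eq:tails} give $\|P\|_V^2\lesssim\|\partial_P\rho\|_1\|P\|_V$, which is the lower bound in~\eqref{eq:khin}.
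\end{proof}

\subsection{Changing the reference state}

\begin{lemma}[Beam splitter inequality]\label{lem:bs}
Let $P,Q$ be real homogeneous polynomials of degrees $p,q\le d$, and let $\eta\in(0,1)$. For all covariance matrices $V,W$,
\[
\|PQ\|_{(1-\eta)V+\eta W}\lesssim(1-\eta)^{-p/2}\eta^{-q/2}\|P\|_V\|Q\|_W .
\]
\end{lemma}
\begin{proof}
A beam splitter followed by a partial trace maps a product of operators with characteristic functions $\chi_1,\chi_2$ to the operator with characteristic function $\chi_1(\sqrt{1-\eta}\,u)\chi_2(\sqrt\eta\,u)$. By~\eqref{eq:char}, this channel maps $\partial_P\rho(V,0)\otimes\partial_Q\rho(W,0)$ to
\[
(1-\eta)^{p/2}\eta^{q/2}\,\partial_{PQ}\rho((1-\eta)V+\eta W,0).
\]
Channels contract the trace norm, so~\eqref{eq:khin} gives the claim.
\end{proof}

\begin{lemma}[Nearby states have comparable norms]\label{lem:near}\leavevmode
\begin{enumerate}
\item[(a)] Let $\rho=\rho(V,\bm)$ and $\sigma=\rho(W,\bt)$ satisfy $\beta(\rho,\sigma)\le B$. For polynomials $P$ and observables $A$ of degree at most $d$,
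\[
\|P\|_W\le B^C\|P\|_V,\qquad\|A\|^*_\sigma\le B^C\|A\|^*_\rho,\qquad V\le(1+2B)W .
\]
\item[(b)] If $\beta(\rho_1,\rho_2)\le B$ and $\beta(\rho_2,\rho_3)\le B$, then $\beta(\rho_1,\rho_3)\le B^C$.
\item[(c)] Let $\rho_i=\rho(V_i,\bm_i)$ satisfy $\beta(\rho_i,\rho_j)\le B$ for $i,j\le K$. For probability vectors $\lambda,\mu$, the state $\rho_*=\rho(\sum_i\mu_iV_i,\sum_i\lambda_i\bm_i)$ satisfies $\beta(\rho_1,\rho_*)\le B^C$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For the first bound we may assume that $P$ is real and homogeneous, of degree $p$. Put $b(u)=\frac14u^\T(W-V)u$ and $V_\eta=(1-\eta)V+\eta W$, so that $\|b\|_V,\|b\|_W\le B$. Taylor's formula for $\eta\mapsto e^{\eta b}$ gives
\[
\partial_P\rho(W,0)=\sum_{j=0}^p\frac{\partial_{Pb^j}\rho(V,0)}{j!}
+\int_0^1\frac{(1-\eta)^p}{p!}\,\partial_{Pb^{p+1}}\rho(V_\eta,0)\,\mathrm d\eta .
\]
Apply Lemma~\ref{lem:bs} to the pair $(Pb^{p+1},1)$ if $\eta\le\frac12$, and to the pair $(P,b^{p+1})$ otherwise. In both cases $\|Pb^{p+1}\|_{V_\eta}\lesssim(1-\eta)^{-p/2}B^{p+1}\|P\|_V$. Taking trace norms and using~\eqref{eq:khin}, we get $\|P\|_W\lesssim B^{p+1}\|P\|_V$.

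For the second bound, it suffices to test $A$ on polynomials $P$ of degree at most $d$. By~\eqref{eq:pair}, $\Tr[A\partial_P\sigma]=\Tr[A\partial_Q\rho]$, where $Q$ is the truncation of $Pe^L$ at degree $d$ and $L=\log(g_\sigma/g_\rho)$. Moreover $\|Q\|_V\le\|P\|_V\sum_{j\le d}B^j\le B^C\|P\|_W$, by the first bound with $V$ and $W$ exchanged. The third bound is Lemma~\ref{lem:basic}(b) applied to $b$ and $W$.

(b) The polynomial $\log(g_{\rho_3}/g_{\rho_1})$ has norm at most $2B$ with respect to the covariance matrix of $\rho_2$. Now use (a).

(c) Let $L=\log(g_{\rho_*}/g_{\rho_1})$. By convexity, $\|L\|_{V_1}\le2B$. Choose $i$ with $\mu_i\ge1/K$. By (a), $\|L\|_{V_i}\le B^C$. The matrix $V_*=\sum_j\mu_jV_j$ is a convex combination of $V_i$, with weight $\mu_i$, and another covariance matrix. Lemma~\ref{lem:bs} with $Q=1$, applied to the two homogeneous parts of $L$, gives $\|L\|_{V_*}\lesssim\|L\|_{V_i}$.
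\end{proof}

\section{Reduction to moments of order $2K-2$}\label{sec:red}

Fix $c\in\R^K$, and define polynomials $p_d$ in $(x,y)\in\C^K\times\C^K$ by
\begin{equation}
F(z)\coloneqq\sum_{i=1}^Kc_i\,e^{x_iz+y_iz^2}=\sum_{d\ge0}p_d(x,y)z^d .
\end{equation}
If $T=\sum_ic_i\rho_i$ with $\rho_i=\rho(V_i,\bm_i)$, then
\begin{equation}\label{eq:ab}
M_d(T|\rho_1)=p_d(a,b),\qquad a_i(u)\coloneqq u^\T(\bm_i-\bm_1),\quad b_i(u)\coloneqq\tfrac14u^\T(V_i-V_1)u .
\end{equation}

\begin{thm}[Order reduction]\label{thm:red}
If $\beta(\rho_i,\rho_j)\le B$ for all $i,j$, then $\Delta_D(T|\rho_1)\le B^C\Delta_{2K-2}(T|\rho_1)$.
\end{thm}

We first derive the integral formula, then prove the scalar version of Theorem~\ref{thm:red}, and finally transfer it to the norm $\|\cdot\|_V$.

\subsection{An integral formula}
Let $\Sigma_r\coloneqq\{s\in\R^r:1\ge s_1\ge\dots\ge s_r\ge0\}$, with $\Sigma_0$ a point of unit mass.

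\begin{lemma}[Integral formula]\label{lem:newton}
For all $x,y\in\C^K$,
\begin{equation}\label{eq:newton}
\sum_{i=1}^Kc_i\,e^{x_i+y_i}=\sum_{r=0}^DG_r(x,y)\int_{\Sigma_r}e^{\lambda(s)\cdot x+\mu(s)\cdot y}\,\mathrm ds,
\qquad G_r=\sum_{d=0}^rq_{r,d}\,p_d .
\end{equation}
Here $\lambda(s),\mu(s)$ are probability vectors depending continuously on $s$, and the $q_{r,d}$ are real polynomials in $(x,y)$. None of them depends on $c$. Moreover $G_r(\eta x,\eta^2y)=\eta^rG_r(x,y)$.
\end{lemma}
\begin{proof}
Let $\ell_i(z)=x_iz+y_iz^2$ and $\mathcal D_i=\partial_z-\ell_i'(z)$. Following~\cite{LM}, let $j_1,\dots,j_{D+1}$ be the non-decreasing list in which $i$ occurs $2^{i-1}$ times. Put $F_0=F$ and $F_r=\mathcal D_{j_r}F_{r-1}$.

Acting on $\pi(z)e^{\ell_i(z)}$, with $\pi$ a polynomial, any $\mathcal D_j$ raises the degree of $\pi$ by at most one, while $\mathcal D_i$ differentiates $\pi$. Exactly $2^{i-1}-1$ operators precede the $2^{i-1}$ copies of $\mathcal D_i$, so these copies annihilate the $i$th term of $F$. Thus $F_{D+1}=0$.

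Variation of constants gives
\[
F_{r-1}(z)=e^{\ell_{j_r}(z)}F_{r-1}(0)+\int_0^ze^{\ell_{j_r}(z)-\ell_{j_r}(s)}F_r(s)\,\mathrm ds .
\]
Iterating, with $s_0=1$ and $s_{r+1}=0$ in the $r$th term, we find
\[
F(1)=\sum_{r=0}^DF_r(0)\int_{\Sigma_r}\exp\Big(\sum_{\nu=1}^{r+1}(s_{\nu-1}-s_\nu)x_{j_\nu}+(s_{\nu-1}^2-s_\nu^2)y_{j_\nu}\Big)\mathrm ds .
\]
Both families of weights are non-negative and sum to one, which defines $\lambda$ and $\mu$. Set $G_r=F_r(0)$. Expanding $\mathcal D_{j_r}\cdots\mathcal D_{j_1}$ in powers of $\partial_z$ gives the stated form of $G_r$. If $z,x_i,y_i$ are given weights $-1,1,2$, then $F$ has weight zero and each $\mathcal D_i$ raises the weight by one. This proves the scaling relation.
\end{proof}

\subsection{The scalar inequality}
The next lemma is a quantitative form of the argument of~\cite{KMV}, which integrates against a polynomial with the same sign changes. For equal variances, comparisons of this kind are used in~\cite{DWYZ}.

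\begin{lemma}\label{lem:scalar}
For $x,y\in[-B,B]^K$, we have $\max_{d\le D}|p_d(x,y)|\le B^C\max_{d\le2K-2}|p_d(x,y)|$.
\end{lemma}
\begin{proof}
For $K\le2$ we have $D=2K-2$, so let $K\ge3$ and $c\neq0$. Denote the two maxima by $S$ and $S'$. Since $p_d(\eta x,\eta^2y)=\eta^dp_d(x,y)$, it suffices to prove $S\lesssim S'$ for $x,y\in[-\frac14,\frac14]^K$. By continuity we may take the $y_i$ distinct.

Let $f=\sum_ic_i\varphi_i$, where $\varphi_i$ is the normal density with mean $x_i$ and variance $1+2y_i$. Then $\int e^{zv}f(v)\,\mathrm dv=e^{z^2/2}F(z)$. Therefore $p_d=\frac1{d!}\int f\,\mathrm{He}_d$, where $\mathrm{He}_d$ is the $d$th Hermite polynomial.

Apply~\eqref{eq:newton} at $(zx,z^2y)$ and multiply by $e^{z^2/2}$. This expresses $f$ through integrals of derivatives, of order at most $D$, of normal densities with means in $[-\frac14,\frac14]$ and variances in $[\frac12,\frac32]$. The coefficients satisfy $|G_r(x,y)|\lesssim S$. Hence
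\begin{equation}\label{eq:envelope}
|f(v)|\lesssim S\,e^{-v^2/4}.
\end{equation}
By (F2), there is a polynomial $\pi$ of degree at most $2K-2$ with $\pi f\ge0$ and $\max_{[-1,1]}|\pi|=1$. Its Hermite coefficients are at most $C$ in modulus, so $\int|\pi||f|=\int\pi f\lesssim S'$.

Let $\omega=\max_{d\le D}|\mathrm{He}_d|$, so that $S\le\int\omega|f|$. For $r\ge1$ and $\eta\in(0,1)$, let $U=\{|v|\le r:|\pi(v)|\ge\eta\}$. By (F3), $[-r,r]\setminus U$ has measure at most $8r\eta^{1/(2K-2)}$. By~\eqref{eq:envelope}, we can therefore choose first $r$ and then $\eta$, depending only on $K$, so that $\int_{\R\setminus U}\omega|f|\le S/2$. It follows that
\[
\frac S2\le\int_U\omega|f|\le\frac{\max_{[-r,r]}\omega}{\eta}\int|\pi||f|\lesssim S' .\qedhere
\]
\end{proof}

\subsection{The polynomial norm as a supremum over real points}

\begin{thm}[Real evaluations]\label{thm:eval}
Let $V$ be a covariance matrix, let $a_1,\dots,a_K$ be real linear forms on $\R^{2n}$, and let $b_1,\dots,b_K$ be real quadratic forms. There is a set $\mathcal X\subset\R^{2K}$ such that every polynomial $p$ in $2K$ variables of degree at most $d$ satisfies
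\[
\|p(a,b)\|_V\asymp\sup_{\mathcal X}|p| .
\]
\end{thm}

The constants do not depend on the forms, which may satisfy exact or approximate algebraic relations. We start with two lemmas. For $w\in\R^K$, let
\[
\tau(w)\coloneqq\inf\{\|w\cdot b-q\|_V:\ q\text{ a real quadratic form of rank at most }4K\}.
\]

\begin{lemma}[Low-rank splitting]\label{lem:split}
One can write $b_i=b_i'+b_i''$ with real quadratic forms such that each $b_i'$ has rank at most $4K^2$, and $\|w\cdot b''\|_V\le K\tau(w)$ for all $w\in\R^K$.
\end{lemma}
\begin{proof}
For $\epsilon>0$, the function $\tau_\epsilon(w)=\tau(w)+\epsilon\|w\|_2$ is continuous and absolutely homogeneous, and $\{\tau_\epsilon\le1\}$ is a compact neighbourhood of zero. Choose $w_1,\dots,w_K$ in this set with $|\det(w_1,\dots,w_K)|$ maximal. If $w=\sum_j\xi_jw_j$ is non-zero, replacing $w_j$ by $w/\tau_\epsilon(w)$ shows that $|\xi_j|\le\tau_\epsilon(w)$.

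Since $\tau(w_j)<1$, there are real forms $q_j$ of rank at most $4K$ with $\|w_j\cdot b-q_j\|_V\le1$. Define $b'$ by $w_j\cdot b'=q_j$, and put $b''=b-b'$. Each $b_i'$ is a combination of the $q_j$, so it has rank at most $4K^2$. Also $\|w\cdot b''\|_V\le K\tau_\epsilon(w)$. This bound keeps $b''$ in a compact set as $\epsilon\to0$, and the rank condition is closed. Any limit point has the required properties.
\end{proof}

\begin{lemma}[Random complex translations]\label{lem:shift}
Let $H$ be real symmetric with $\|H\|^*_V\le1$. There is a centred Gaussian vector $v$ with values in $\C^{2n}$ such that $\E\,vv^\T=H$ and
\[
\E\,\|P(e^{i\theta}v+\cdot)\|_V\lesssim\|P\|_V
\]
for all $\theta\in\R$ and all polynomials $P$ of degree at most $d$.
\end{lemma}
\begin{proof}
Write $V^{1/2}HV^{1/2}=O\diag(\eta_j)O^\T$ with $O$ orthogonal. By~\eqref{eq:dual}, $|\eta_j|\le2$. Let $v=V^{-1/2}O\diag(\sqrt{\eta_j})\,\gamma$, where $\gamma$ is a standard real Gaussian vector and the square roots may be imaginary. Then $\E\,vv^\T=H$ and $\E\,vv^\dagger\le2V^{-1}$. Hence $y=e^{i\theta}\Gamma^{1/2}v$ satisfies
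\[
\|\E\,yy^\dagger\|_\infty\le2,\qquad\|\E\,y\otimes y\|_2=\|\Gamma^{1/2}H\bar\Gamma^{1/2}\|_2\le1 .
\]
By Wick's formula, $\E\,y^{\otimes j}(y^{\otimes j})^\dagger$ is a sum of $(2j-1)!!$ terms. Up to permutations of the tensor factors on either side, each term is a tensor product of copies of the matrix $\E\,yy^\dagger$, of the column $\E\,y\otimes y$, and of the adjoint of this column. Therefore
\begin{equation}\label{eq:wick}
\big\|\E\,y^{\otimes j}(y^{\otimes j})^\dagger\big\|_\infty\le2^j(2j-1)!! .
\end{equation}

Let $P_1(u)=\phi^\T(\Gamma^{1/2}u)^{\otimes q}$ with $\|\phi\|_2=1$ and $q\le d$. The translate $P_1(e^{i\theta}v+\cdot)$ is a sum of $2^q$ polynomials of the same type, whose tensors are obtained by contracting some indices of $\phi$ with $y$. The norm of each is at most the Euclidean norm of its tensor. So~\eqref{eq:wick} gives $\E\|P_1(e^{i\theta}v+\cdot)\|_V^2\le C$. The same argument applies to $P_2(u)=\psi^\T(\bar\Gamma^{1/2}u)^{\otimes p}$ with $\|\psi\|_2=1$.

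By Lemma~\ref{lem:basic}(a) and the Cauchy--Schwarz inequality, $\E\|(P_1P_2)(e^{i\theta}v+\cdot)\|_V\le C$. Finally, the singular value decompositions of optimal matrices in~\eqref{eq:norm} write $P$ as a combination of such products, with non-negative coefficients summing to $\|P\|_V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eval}]
Take $b=b'+b''$ from Lemma~\ref{lem:split}, and define
\begin{align*}
\mathcal B&\coloneqq\{e\in\R^K:\ |e\cdot w|\le\|w\cdot b''\|_V\ \ \forall w\in\R^K\},\\
\mathcal X&\coloneqq\{(a(u),\,b(u)+2e):\ u\in\R^{2n},\ u^\T Vu\le2,\ e\in\mathcal B\}.
\end{align*}
The set $\mathcal B$ is convex and symmetric. By Lemma~\ref{lem:basic}(b), it contains $b''(u)$ whenever $u^\T Vu\le2$.

\emph{Upper bound on $\|p(a,b)\|_V$.} The $a_i$ and $b'_i$ are polynomials in at most $K+4K^3$ real linear forms $\ell=(\ell_1,\ell_2,\dots)$, say $a=\tilde a(\ell)$ and $b'=\tilde b(\ell)$. We take the $\ell_j$ orthonormal for the Euclidean norm of Lemma~\ref{lem:basic}(c). Then $u\mapsto\ell(u)$ maps $\{u^\T Vu\le2\}$ onto the Euclidean unit ball.

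Let $(q_j)$ be an Auerbach basis of the real span of the $b_i''$, so that the $q_j$ and their coordinate functionals all have norm one. Then $b''=\sum_jq_je_j$ with $e_j\in\mathcal B$. Put
\[
\tilde p(\xi,\eta)\coloneqq p\Big(\tilde a(\xi),\ \tilde b(\xi)+\sum_j\eta_je_j\Big),\qquad\text{so that}\qquad p(a,b)=\tilde p(\ell,q).
\]
If $\|\xi\|_2\le1$ and $\sum_j|\eta_j|\le1$, choose $u$ with $u^\T Vu\le2$ and $\ell(u)=\xi$. The argument of $p$ is then $\big(a(u),\,b(u)-b''(u)+\sum_j\eta_je_j\big)$, which lies in $\mathcal X$. So $|\tilde p|\le\sup_{\mathcal X}|p|$ on a fixed neighbourhood of zero. The degree of $\tilde p$ and its number of variables are bounded, so its coefficients are at most $C\sup_{\mathcal X}|p|$ in modulus. Lemma~\ref{lem:basic}(a) now gives $\|p(a,b)\|_V\lesssim\sup_{\mathcal X}|p|$.

\emph{Lower bound on $\|p(a,b)\|_V$.} Fix $e\in\mathcal B$. Let $p^{(k)}=(2e\cdot\nabla_y)^kp$, where $\nabla_y$ is the gradient in the last $K$ variables, and let $P_k=p^{(k)}(a,b)$. For $z\in\C^{2n}$, put $f(z)=\|P_0(z+\cdot)\|_V$. We prove by induction on $k\le d$ that
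\begin{equation}\label{eq:claim}
|P_k(z)|\lesssim f(z)\qquad\text{for all }z\in\C^{2n}.
\end{equation}
For $k=0$ this holds because $P_0(z)$ is the constant term of $P_0(z+\cdot)$.

Assume~\eqref{eq:claim} for some $k<d$, and fix $z$. Let $Q$ be the quadratic part of $u\mapsto P_k(z+u)$. We have $a(z+u)=a(z)+a(u)$ and $b(z+u)=b(z)+2b(z,u)+b(u)$, where $b(\cdot,\cdot)$ denotes the associated bilinear forms. Hence
\[
Q=w\cdot b+Q',\qquad w\coloneqq\nabla_yp^{(k)}(a(z),b(z))\in\C^K,
\]
where $Q'$ is a quadratic form in the $2K$ complex linear forms $a_i(u)$ and $b_i(z,u)$. Note that $P_{k+1}(z)=2e\cdot w$.

Choose a phase $\zeta$ with $\zeta\,e\cdot w=|e\cdot w|$. Let $H$, with $\|H\|^*_V\le1$, represent a real norming functional of the form $\re(\zeta Q)$, and let $v$ be the random vector of Lemma~\ref{lem:shift}. Then
\begin{align*}
|P_{k+1}(z)|=2e\cdot\re(\zeta w)
&\leqt{(i)}2K\,\tau(\re(\zeta w))
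\leqt{(ii)}2K\,\|\re(\zeta Q)\|_V
\eqt{(iii)}2K\re\big(\zeta\,\E\,Q(v)\big)\\
&\leqt{(iv)}2K\int_0^{2\pi}\E\,|P_k(z+e^{i\theta}v)|\,\frac{\mathrm d\theta}{2\pi}
\leqt{(v)}Cf(z).
\end{align*}
Step (i) uses $e\in\mathcal B$ and Lemma~\ref{lem:split}. Step (ii) holds because $\re(\zeta Q')$ depends on $4K$ real linear forms, and so has rank at most $4K$. Step (iii) uses $\E\,vv^\T=H$. Step (iv) follows from $Q(v)=\int_0^{2\pi}e^{-2i\theta}P_k(z+e^{i\theta}v)\frac{\mathrm d\theta}{2\pi}$. Step (v) uses the induction hypothesis, and then Lemma~\ref{lem:shift} for the polynomial $P_0(z+\cdot)$, of degree at most $2d$. This proves~\eqref{eq:claim}.

For real $u$ with $u^\T Vu\le2$, Taylor's formula, \eqref{eq:claim}, and Lemma~\ref{lem:basic}(b) give
\[
|p(a(u),b(u)+2e)|\le\sum_{k=0}^d\frac{|P_k(u)|}{k!}\lesssim f(u)\lesssim\|p(a,b)\|_V .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
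Apply Theorem~\ref{thm:eval} to $V_1$ and the forms~\eqref{eq:ab}, whose norms are at most $B$. Taking for $p$ the coordinate functions shows that $\mathcal X\subset[-CB,CB]^{2K}$. For $d\le D$, Lemma~\ref{lem:scalar} then gives
\[
\|p_d(a,b)\|_{V_1}\lesssim\sup_{\mathcal X}|p_d|\le B^C\max_{j\le2K-2}\sup_{\mathcal X}|p_j|
\le B^C\max_{j\le2K-2}\|p_j(a,b)\|_{V_1}.\qedhere
\]
\end{proof}

\section{Proof of the trace distance bounds}\label{sec:proofs}

\subsection{A single cluster}

\begin{Def}[Localised operator]
A Hermitian Schwartz operator $T$ is \emph{$\Lambda$-localised} at $\rho=\rho(V,\bm)$ if, for all observables $A$ of degree at most two, all $u\neq0$, and all intervals $J$,
\[
\|A^2T\|_1\le\Lambda(\|A\|^*_\rho)^2\|T\|_1,\qquad
\|1_J(u^\T\hR)T\|_1\le\Lambda\frac{|J|^{1/2}}{(u^\T Vu)^{1/4}}\|T\|_1 .
\]
\end{Def}

\begin{thm}[Bounds for a single cluster]\label{thm:local}
Let $T=\sum_{i=1}^Kc_i\rho_i$, with $\beta(\rho_i,\rho_j)\le B$ for all $i,j$. Then
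\[
B^{-C}\Delta_{2K-2}(T|\rho_1)\le\|T\|_1\le B^C\Delta_{2K-2}(T|\rho_1),
\]
and $T$ is $B^C$-localised at $\rho_1$.
\end{thm}
\begin{proof}
Insert $x=a(iu)$ and $y=b(iu)$ into~\eqref{eq:newton}, and multiply by $g_{\rho_1}(iu)$. By~\eqref{eq:char}, the result is the operator identity
\begin{equation}\label{eq:rep}
T=\sum_{r=0}^D\int_{\Sigma_r}\partial_{G_r(a,b)}\,\sigma_s\,\mathrm ds,\qquad
\sigma_s\coloneqq\rho\Big(\sum_i\mu_i(s)V_i,\ \sum_i\lambda_i(s)\bm_i\Big).
\end{equation}
Let $S=\Delta_D(T|\rho_1)$. By the form of $G_r$, Eq.~\eqref{eq:ab}, and Lemma~\ref{lem:basic}(a), we have $\|G_r(a,b)\|_{V_1}\le B^CS$. By Lemma~\ref{lem:near}(c), $\beta(\rho_1,\sigma_s)\le B^C$.

We apply Theorem~\ref{thm:der} at $\sigma_s$ under the integral, and return to the reference $\rho_1$ with Lemma~\ref{lem:near}(a). For all observables $A$ of degree at most $\max(D,2)$, this gives
\begin{equation}\label{eq:three}
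\|T\|_1\le B^CS,\qquad\|A^2T\|_1\le B^C(\|A\|^*_{\rho_1})^2S,\qquad
\|1_J(u^\T\hR)T\|_1\le\frac{B^C|J|^{1/2}}{(u^\T V_1u)^{1/4}}\,S .
\end{equation}
By~\eqref{eq:norming}, some $A$ of degree at most $D$ satisfies $\|A\|^*_{\rho_1}\le1$ and $\Tr[AT]=S$. Lemma~\ref{lem:cs} and~\eqref{eq:three} give $S^2\le B^CS\|T\|_1$, so $S\le B^C\|T\|_1$. Substituting this into~\eqref{eq:three} proves localisation. Finally, $\Delta_{2K-2}(T|\rho_1)\le S\le B^C\Delta_{2K-2}(T|\rho_1)$ by Theorem~\ref{thm:red}.
\end{proof}

\subsection{Distant clusters}

\begin{lemma}[Separation]\label{lem:far}
For all $\Lambda\ge1$ and $\epsilon\in(0,1)$ there is a number $B'(\Lambda,\epsilon)$ with the following property. Let $T$ and $T'$ be $\Lambda$-localised at $\rho$ and $\sigma$, respectively, with $\beta(\rho,\sigma)>B'(\Lambda,\epsilon)$. Then some orthogonal projection $\Pi$ satisfies
\begin{equation}\label{eq:sep}
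\|(1-\Pi)T\|_1\le\epsilon\|T\|_1,\qquad\|\Pi T'\|_1\le\epsilon\|T'\|_1 .
\end{equation}
\end{lemma}
\begin{proof}
Let $\rho=\rho(V,\bm)$, $\sigma=\rho(W,\bt)$, $x=\bt-\bm$, and $X=W-V$. The claim is symmetric, so we may assume that the maximum defining $\beta$ is attained at $V$. In this proof, all thresholds and $O(\cdot)$ terms depend only on $\Lambda$ and $\epsilon$.

Observables $A$ of degree at most two are essentially self-adjoint, and $\|1_{\R\setminus(-r,r)}(A)T\|_1\le r^{-2}\|A^2T\|_1$. Suppose that $A$ has distinct means $A_\rho,A_\sigma$ in the two states, and that
\begin{equation}\label{eq:cheb}
\max\{\|A-A_\rho\|_\rho^*,\ \|A-A_\sigma\|^*_\sigma\}\le\sqrt{\epsilon/(4\Lambda)}\;|A_\sigma-A_\rho| .
\end{equation}
Then the spectral projection onto $|A-A_\rho|\le\frac12|A_\sigma-A_\rho|$ satisfies~\eqref{eq:sep}. We now distinguish four cases.

\emph{Case 1: very different variances.} Suppose that $u^\T Vu=1$ and $u^\T Wu>\kappa$ for some $u$. Let $\Pi$ project onto $|u^\T(\hR-\bm)|\le\kappa^{1/4}$. By localisation and~\eqref{eq:quadobs}, the two relative errors in~\eqref{eq:sep} are at most $\Lambda\kappa^{-1/2}$ and $\sqrt2\Lambda\kappa^{-1/8}$. Fix $\kappa\ge1$ so that both are at most $\epsilon$. The same argument applies with the states exchanged, so from now on $\kappa^{-1}V\le W\le\kappa V$.

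\emph{Case 2: distant first moments.} Let $\mu^2=x^\T V^{-1}x$ and $A=x^\T V^{-1}\hR$. Then $A_\sigma-A_\rho=\mu^2$, while the left-hand side of~\eqref{eq:cheb} is at most $\sqrt\kappa\,\mu$. This settles the case of large $\mu$, so from now on $\mu=O(1)$.

In the remaining cases we take $A=\frac12(\hR-\bm)^\T H(\hR-\bm)$ with $\|H\|_V^*\le1$. Then $\|V^{1/2}HV^{1/2}\|_\infty\le2$, so $x^\T Hx$ and $x^\T HWHx$ are $O(1)$. Writing $\hR-\bm=(\hR-\bt)+x$ and using~\eqref{eq:quadobs}, we get
\begin{equation}\label{eq:gap}
A_\sigma-A_\rho=\tfrac14\Tr[HX]+O(1),\quad\|A-A_\rho\|^*_\rho\le1,\quad\|A-A_\sigma\|^*_\sigma\le\|H\|^*_W+O(1).
\end{equation}

\emph{Case 3: $\nu\coloneqq\|V^{-1/2}XV^{-1/2}\|_2$ is large.} Take $H=V^{-1}XV^{-1}/\nu$. By~\eqref{eq:dual}, $\|H\|_V^*\le1$ and $\|H\|^*_W\le\kappa$, while $\Tr[HX]=\nu$. So~\eqref{eq:cheb} holds for large $\nu$, and from now on $\nu=O(1)$.

\emph{Case 4: none of the above.} Let $\xi$ be the norm $\|\cdot\|_V$ of the form $u^\T Xu$. Then $\xi=4\beta(\rho,\sigma)-4\sqrt2\,\mu$, which we can make as large as we wish by increasing $B'$. Choose $H$ with $\|H\|^*_V\le1$ and $\Tr[HX]=\xi$, and put $\Gamma_W=\frac12(W+i\Omega)$. By~\eqref{eq:dual}, $\|\Gamma_W^{1/2}H\Gamma_W^{1/2}\|_\infty\le2\kappa$. Furthermore,
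\[
4\|\Gamma_W^{1/2}H\bar\Gamma_W^{1/2}\|_2^2
\eqt{(i)}4\|\Gamma^{1/2}H\bar\Gamma^{1/2}\|_2^2+2\Tr[X\,HVH]+\Tr[XHXH]
\leqt{(ii)}4+4\xi+4\nu^2 .
\]
Step (i) is~\eqref{eq:var}. Step (ii) uses $\|HVH\|^*_V\le2$ and $\|V^{1/2}HV^{1/2}\|_\infty\le2$. Thus $\|H\|_W^*=O(\sqrt\xi)$, whereas the gap in~\eqref{eq:gap} is $\xi/4+O(1)$. So~\eqref{eq:cheb} holds once $B'$ is large enough.
\end{proof}

\begin{lemma}[Approximate additivity]\label{lem:add}
Let $T_1,\dots,T_r$, with $r\le K$, be Hermitian trace-class operators. Suppose that every pair of them satisfies~\eqref{eq:sep} for some projection, with $\epsilon=(32K)^{-2}$. Then $\|\sum_jT_j\|_1\ge\frac12\sum_j\|T_j\|_1$.
\end{lemma}
\begin{proof}
Put $t_j=\|T_j\|_1$ and $t=\sum_jt_j$. For the projection $\Pi$ of the pair $(j,l)$, the identity $|T_j|=T_j\sgn T_j$ gives $\Tr[(1-\Pi)|T_j|]\le\epsilon t_j$. Likewise $\Tr[\Pi|T_l|]\le\epsilon t_l$. Inserting $1=(1-\Pi)+\Pi$ and using H\"older's inequality, we get
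\[
\big\||T_j|^{1/2}|T_l|^{1/2}\big\|_1\le2\sqrt{\epsilon t_jt_l}.
\]
Let $Y$ be the block row $(|T_1|^{1/2},\dots,|T_r|^{1/2})$, and put $G=Y^\dagger Y$, $G_0=\bigoplus_j|T_j|$, and $U=\bigoplus_j\sgn T_j$. Summing over the off-diagonal blocks gives $\|G-G_0\|_1\le2K\sqrt\epsilon\,t$. Moreover $\Tr G=\Tr G_0=t$ and $\sum_jT_j=YUY^\dagger$. Therefore
\[
\Big\|\sum_jT_j\Big\|_1\eqt{(i)}\|G^{1/2}UG^{1/2}\|_1
\overset{\text{(ii)}}{\ge}\|G_0^{1/2}UG_0^{1/2}\|_1-2\sqrt t\,\|G^{1/2}-G_0^{1/2}\|_2
\overset{\text{(iii)}}{\ge}t-2\sqrt{2K}\epsilon^{1/4}t=\frac t2 .
\]
Step (i) uses the polar decomposition of $Y$, step (ii) is H\"older's inequality, and step (iii) is (F4).
\end{proof}

\subsection{The general bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an exponent $C_0\ge2$ that is valid in Lemma~\ref{lem:near}(b), and in Theorem~\ref{thm:local} for up to $K$ components. Define an increasing sequence by
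\[
B^{(0)}=2,\qquad B^{(j+1)}=\max\Big\{(B^{(j)})^{C_0},\ B'\big((B^{(j)})^{C_0},(32K)^{-2}\big)\Big\}.
\]
Let $m=\binom K2$ and $B_K=B^{(m)}$. There are only $m$ pairs of components. Hence one of the $m+1$ intervals $(B^{(j)},B^{(j+1)}]$, with $0\le j\le m$, contains none of the numbers $\beta(\rho_i,\rho_l)$. Fix such a $j$.

By Lemma~\ref{lem:near}(b), the relation $\beta(\rho_i,\rho_l)\le B^{(j)}$ is then transitive. Let $\mathcal A$ range over its equivalence classes, and put $T_{\mathcal A}=\sum_{i\in\mathcal A}c_i\rho_i$. By Theorem~\ref{thm:local}, $T_{\mathcal A}$ is $(B^{(j)})^{C_0}$-localised at any member of $\mathcal A$. Members of different classes have $\beta>B^{(j+1)}$. Lemmas~\ref{lem:far} and~\ref{lem:add} therefore give $\sum_{\mathcal A}\|T_{\mathcal A}\|_1\le2\|T\|_1$.

Since $B^{(j)}\le B_K$, each cluster is a union of classes. Consequently,
\[
\|T\|_1\le\sum_I\|T_I\|_1\le\sum_{\mathcal A}\|T_{\mathcal A}\|_1\le2\|T\|_1 .
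\]
At most $K$ applications of Lemma~\ref{lem:near}(b) bound $\beta$ within each cluster by a constant that depends only on $K$. So Theorem~\ref{thm:local} gives $\|T_I\|_1\asymp\Delta_{2|I|-2}(T_I|\rho_I)$, and~\eqref{eq:main} follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
The mean energy of $\rho(V,\bm)$ is $\frac14\Tr V+\frac12\|\bm\|_2^2\ge\frac n2$. Also $V^{-1}\le\Omega^\T V\Omega$, by Williamson's theorem. So $n\le2E$, and each component satisfies $\|V\|_\infty,\|V^{-1}\|_\infty\le4E$ and $\|\bm\|_2^2\le2E$.

For a homogeneous polynomial $P$ of degree $d$, let $[P]=\max_{\|u\|_2=1}|P(u)|$. Lemma~\ref{lem:basic}(b) gives $[P]\le(2E)^{d/2}\|P\|_V$. Conversely, $P$ has at most $(2n)^d$ coefficients, each at most $C[P]$ in modulus by polarisation, and each coordinate function has norm at most $\sqrt{8E}$. Hence
\[
E^{-C}[P]\le\|P\|_V\le E^C[P].
\]
In particular $\beta(\rho_i,\rho_j)\le E^C$. By Theorem~\ref{thm:local}, $\|T\|_1$ and $\sum_{d\le2K-2}[M_d(T|\rho_1)]$ agree up to a factor $E^C$.

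The series $g_T$ and $\sum_dM_d(T|\rho_1)$ are obtained from each other by multiplication by $g_{\rho_1}^{\pm1}$. The homogeneous parts of $g_{\rho_1}^{\pm1}$ of degree at most $2K-2$ satisfy $[\,\cdot\,]\le E^C$. So $\sum_{d\le2K-2}[M_d(T|\rho_1)]$ and $\varepsilon$ also agree up to a factor $E^C$.
\end{proof}

\subsection{Explicit constants for two states}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $\ell(u)=x^\T u$ with $x\neq0$, take $z$ from~\eqref{eq:lin}, and let $|j\rangle\in\mathcal F$ be the state with $j$ particles in the mode $z/\|z\|_2$. By~\eqref{eq:tri}, $\ell=P_{Y_1}$ and $\ell^2=P_{Y_2}$, where
\[
Y_1=\|z\|_2\big(\kb10+\kb01\big),\qquad
Y_2=\|z\|_2^2\big(2\kb11-2\kb00+\sqrt2\,\kb20+\sqrt2\,\kb02\big).
\]
The non-zero eigenvalues of the last bracket are $2$ and $-1\pm\sqrt3$. So~\eqref{eq:symbol} gives
\[
\|\partial_\ell\rho\|_1\le\sqrt{2x^\T V^{-1}x},\qquad\|\partial_{\ell^2}\rho\|_1\le(1+\sqrt3)\,x^\T V^{-1}x .
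\]
Integrating the first bound from $\bm$ to $\bt$, at covariance matrix $V$ or $W$, gives the second term of~\eqref{eq:two}.

Now let $X=W-V$ and $V_\eta=V+\eta X$. The derivative of $\rho(V_\eta,0)$ in $\eta$ is $\partial_b\rho(V_\eta,0)$, with $b=\frac14u^\T Xu$. Diagonalising $V_\eta^{-1/2}XV_\eta^{-1/2}$, with eigenvalues $\xi_j$, gives $X=\sum_j\xi_jx_jx_j^\T$ with $x_j^\T V_\eta^{-1}x_j=1$. Hence
\[
\|\rho(W,0)-\rho(V,0)\|_1\le\frac{1+\sqrt3}4\int_0^1\|V_\eta^{-1/2}XV_\eta^{-1/2}\|_1\,\mathrm d\eta .
\]
If $\omega_j$ are the eigenvalues of $V^{-1/2}WV^{-1/2}$, then $\xi_j=\frac{\omega_j-1}{1+\eta(\omega_j-1)}$, and the integral equals $\sum_j|\log\omega_j|$. This proves~\eqref{eq:two}.

The integrand is at most $\Tr[|X|V_\eta^{-1}]$. By operator convexity of the inverse, the integral is at most $\frac12\Tr[|X|(V^{-1}+W^{-1})]$, which gives the comparison with~\cite{BMEM}. The comparison with~\eqref{eq:source} then follows from $U^{-1}\le\Omega^\T U\Omega$ for $U=V,W$.
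\end{proof}

\section{Sample complexity of heterodyne tomography}\label{sec:sample}

\begin{proof}[Proof of Theorem~\ref{thm:tomo}]
In this proof $C$ depends only on $k$. Heterodyne detection on $\rho(V,\bm)$ returns a normal vector $\mathbf r$ with mean $\bm$ and covariance matrix $\frac12(V+1)$~\cite{Serafini}. By linearity, every $\rho\in\mathcal G_{k,E}$ satisfies
\begin{equation}\label{eq:het}
\E\,e^{u^\T\mathbf r}=e^{\|u\|_2^2/4}\,g_\rho(u).
\end{equation}
Regard $\rho$ as a combination of $4k-1$ Gaussian states, by repeating a component with zero coefficient. Since $\|\rho\|_1=1$, the lower bound in Theorem~\ref{thm:energy} shows that the moments of $\rho$ up to order $8k-4$ are at most $E^C$, whatever its coefficients are. By~\eqref{eq:het}, every monomial in $\mathbf r$ of degree at most $4k-2$ has variance at most $E^C$.

There are at most $(2n+1)^{4k-2}\le E^C$ such monomials. By the median-of-means estimator and a union bound, $E^C\eta^{-2}\log(2/\delta)$ samples estimate all their means within $\eta\in(0,1)$, with probability at least $1-\delta$.

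Output any $\tilde\rho\in\mathcal G_{k,E}$ whose heterodyne moments are within $\eta$ of the estimates, and an arbitrary element if there is none. When the estimates are accurate, $\rho$ itself qualifies, so the heterodyne moments of $\rho$ and $\tilde\rho$ differ by at most $2\eta$. Inverting~\eqref{eq:het}, their quadrature moments up to order $4k-2$ differ by at most $E^C\eta$. Theorem~\ref{thm:energy} with $K=2k$ gives $\|\rho-\tilde\rho\|_1\le E^C\eta$. The choice $\eta=E^{-C}\varepsilon$ completes the proof.
\end{proof}

\end{document}
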